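# Hyperbolic Deconvolution in Heavy-Tailed Noise: The Minimax Risk and the Limits of Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalifa and Mallat computed the minimax risk for restoring a bounded variation signal from Gaussian noise and a blur with a zero of order $p$ at the Nyquist frequency. They reached it by thresholding in a mirror wavelet basis. We study how far the Gaussian hypothesis can be relaxed, for the binomial blur of any integer order $p$ and over their whole range of signal to noise ratios.

For i.i.d. noise with a Student-type density of tail index $\alpha>2$, the minimax risk is computed up to constants. It is equivalent to the Gaussian risk when $\alpha$ is at least an explicit critical index, and is polynomially larger below. This index never exceeds $6-4/(p+1)$. The optimal estimator uses the frequencies destroyed by the blur as parity checks on outliers. In contrast, at the lowest signal to noise ratio, every diagonal estimator in a real orthonormal basis is polynomially suboptimal when $\alpha<4p+2$.

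For images of bounded directional variation and the separable binomial blur of order one, the Gaussian rate is reached for every $\alpha>2$. At the lowest signal to noise ratio, diagonal estimators miss it when $\alpha<5$.

## 1. Introduction

We study the restoration of a discrete signal $\theta$ from blurred and noisy samples

$$Y[n]=U\theta[n]+\sigma\,\nu[n],\qquad 0\le n<N, \tag{1.1}$$

where $U$ is a convolution whose transfer function has a zero of order $p\ge1$ at the Nyquist frequency. Kalifa and Mallat [10] introduced this *hyperbolic deconvolution* to model satellite cameras. Suppose that $\nu$ is Gaussian and white, that the total variation of $\theta$ is at most $C$, and that $N^{1/2}\le C/\sigma\le N^{p+1/2}$. Their minimax rate, with the logarithm written so that it stays positive at the end of the range, is

$$\frac{C^2}{L}\,h^{1/(2p+1)},\qquad L=\Big(\frac C\sigma\Big)^{2/(2p+1)},\qquad h=\log\Big(\mathrm e+\frac NL\Big). \tag{1.2}$$

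Following Donoho [6], they reach it by thresholding in a basis that nearly diagonalizes the covariance of the deconvolved noise. This covariance is the same for all white noises of a given variance. It is therefore natural to ask whether the rate, and the optimality of thresholding, survive when the sensor produces occasional outliers.

Without blur, much is known. Wavelet thresholding keeps its Gaussian rate over Besov balls if the noise has enough moments [1, 5]. For heavier tails, Averkamp and Houdré [1] and Brown, Cai and Zhou [3] recover this rate with local medians. For sparse vectors, Comminges et al. [4] show that polynomial tails do change the minimax rate. In inverse problems, Hohage and Werner [8] give upper bounds under a deterministic model of impulsive noise. Moment conditions also arise in density deconvolution when the error has spectral zeros [2], but there they concern the unknown density. To our knowledge, the minimax risk of (1.1) has not been determined for heavy-tailed noise.

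A median filter does not solve the problem, because blurred signals can themselves look like outliers. If $(-1)^n\theta[n]$ is a B-spline of degree $p-1$, its binomial blur consists of $p+1$ isolated spikes. No non-zero blurred signal has fewer spikes, so the range of $U$ is an error correcting code of minimum distance $p+1$. The use of spectral zeros for error correction goes back to Wolf [13] and to Immink and Beenker [9]. We show that this code determines the minimax risk.

Section 2 specifies the noise and gives two general tools. Section 3 constructs a thresholding estimator whose thresholds are computed from the parity checks of the code, and proves that it is rate minimax. It also gives a lower bound for diagonal estimators in all real orthonormal bases. Section 4 treats images, where outliers are less harmful. For Student noise with $\alpha>2$ degrees of freedom and $C^2=N\sigma^2$, the results are as follows.

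| | The Gaussian rate is minimax | Diagonal estimators lose a power of $N$ |
|---|---|---|
| Signals, binomial blur of order $p$ | if and only if $\alpha\ge 6-\frac4{p+1}$ | if $\alpha<4p+2$ |
| Images, separable blur of order 1 | for every $\alpha>2$ | if $\alpha<5$ |

We write $a\lesssim b$ if $a\le Bb$ for a constant $B$ depending only on $p$ and on the noise constants $\alpha,B_0$ defined below. We write $a\sim b$ if $a\lesssim b\lesssim a$. The size $N$ is a power of 2 larger than such a constant.

## 2. Minimax Estimation with Heavy-Tailed Noise

Signals are real and $N$ periodic, and $\|\cdot\|$ is the Euclidean norm over a period. Let $S\theta[n]=\theta[n-1]$ and $\Delta=I-S$. The variables $\nu[n]$ are i.i.d. and centered. For fixed $\alpha>2$ and $B_0$, we consider two hypotheses.

**(H1)** $\mathsf P(|\nu[n]|>t)\le B_0\,t^{-\alpha}$ for all $t>0$.

**(H2)** $\nu[n]$ has a density $f$ such that $B_0^{-1}\le(1+|t|)^{1+\alpha}f(t)\le B_0$, and $\log f$ is $B_0$-Lipschitz.

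A finite moment of order $\alpha$ implies (H1), and so does (H2). The Student law with $\alpha$ degrees of freedom satisfies (H2). By scaling, we take $\sigma=1$ in all propositions, constructions and proofs.

### 2.1. *Diagonal and general estimators*

The minimax risk over a set $\Theta$ is

$$r_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-\theta\|^2 .$$

An estimator is *diagonal* if

$$\hat\theta=\sum_m d_m(\langle Y,v_m\rangle)\,\phi_m, \tag{2.1}$$

where $\{\phi_m\}$ is a real orthonormal basis, the $v_m$ are arbitrary real vectors and the $d_m$ are arbitrary measurable functions. These may depend on all parameters and on the noise law, but not on the data. This class contains the wavelet-vaguelette and mirror wavelet estimators, with any thresholds and any linear regularization of $U^{-1}$. It does not contain their averages over translations. We write $r_d(\Theta)$ for the minimax risk among diagonal estimators.

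The following proposition bounds both risks from below. It is a covariance inequality of the type studied by Weinstein and Weiss [12]. The proof is in Appendix A.

**Proposition 1.** *Assume (H2). Let $\{\theta_\tau\}$ be a finite family of signals such that the $w_\tau=U\theta_\tau$ have disjoint supports. Let $\mathcal A$ be a collection of index sets, closed under taking subsets, such that $\sum_{\tau\in\omega}a_\tau\theta_\tau\in\Theta$ whenever $\omega\in\mathcal A$ and $|a_\tau|\le1$. For $q>0$, draw $\omega\in\mathcal A$ with probability proportional to $q^{|\omega|}$. Then*

$$r(\Theta)\ \ge\ \frac{\mathsf E|\omega|\ \min_\tau\|\theta_\tau\|^2}{3(1+q\Gamma)}$$

*in each of the following cases, where $B$ is a constant:*

$$r=r_n,\quad\Gamma=\exp\big(B\max_\tau\|w_\tau\|^2\big);\qquad\qquad r=r_d,\quad\Gamma=B\big(1+\max_\tau\|w_\tau\|_1\big)^\alpha .$$

### 2.2. *Thresholding the increments*

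Let $\rho_T(t)=\operatorname{sign}(t)(|t|-T)_+$. If $|z|\le T$, then $\rho_T(\beta+z)$ lies between $0$ and $\beta$, within $2T$ of $\beta$. Since $\rho_T$ is 1-Lipschitz, it follows that for all $\beta,z$ and $T\ge0$

$$|\rho_T(\beta+z)-\beta|^2\le4|\beta|\,T+2(|z|-T)_+^2 . \tag{2.2}$$

This inequality is deterministic, so $T$ may depend on the data. It will be used to estimate the increments of $\theta$. The low frequencies are then recovered with a variant of the median filtering of [1], described in Appendix B.

**Proposition 2.** *Assume (H1). Let $U$ be a convolution in dimension $d\in\{1,2\}$ with a fixed finite kernel of sum 1. Suppose that every row of every $\theta\in\Theta$ has total variation at most $C$, where $C\ge1$. Given estimators of the first differences of $\theta$ in the $d$ directions, with maximum risk $R$, one can compute in $O(N^d)$ operations an estimator of $\theta$ with maximum risk*

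$$\lesssim R+N^{d-2/3}C^{2/3}.$$

## 3. Deconvolution of Signals

Let $p\ge1$ be an integer and

$$U=\Big(\frac{I+S}2\Big)^p,\qquad\Theta_{tv}=\{\theta:\|\Delta\theta\|_1\le C\},\qquad N^{1/2}\le C/\sigma\le N^{p+1/2}. \tag{3.1}$$

With $L$ and $h$ as in (1.2), we have $N=L^\gamma$ for some $1\le\gamma\le2p+1$. Define

$$\Lambda=N\,L^{\,p-\alpha(p+1)/2},\qquad\kappa=p+\big(\alpha+\tfrac12\big)p(p+1),\qquad x=\max\big(h^{1/(2p+1)},\,\Lambda^{1/\kappa}\big). \tag{3.2}$$

Since $\Lambda\le N/L\le L^{2p}$ and $\kappa\ge6p$, we have $x\lesssim L^{1/3}$.

### 3.1. *Parity checks*

A modulation moves the zero of the blur to the origin. Put $y[n]=(-1)^nY[n]$, $e[n]=(-1)^n\nu[n]$ and $g[n]=2^{-p}(-1)^n\theta[n]$. Then

$$y=\Delta^pg+e . \tag{3.3}$$

The signal $b=(I+S)g$ equals $2^{-p}(-1)^n\Delta\theta[n]$, so $\|b\|_1\le C$. By Proposition 2 it is enough to estimate $b$.

Choose even integers $\ell\sim L/x$ and $\ell'\sim L$ with $5\ell\le\ell'$ and $10p\ell'<N$. A noise sample is called an *outlier* if its modulus exceeds

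$$A=C\ell^{-p}\sim L^{1/2}x^p . \tag{3.4}$$

Let $\delta$ be the discrete Dirac and $M_m=m^{-1}\mathbf 1_{[0,m)}$. The filter $G[k]=(1-(k+1)/\ell)\,\mathbf 1_{[0,\ell)}[k]$ satisfies $\Delta G=\delta-M_\ell$. As in [11], we apply a regularized inverse before thresholding. Its normalized kernel is

$$K=\ell^{1-p}(I+S)\,G^{\star p},$$

which is supported in $[0,p\ell]$. The noiseless part of $\ell^{p-1}K\star y$ is $\beta=(\delta-M_\ell)^{\star p}\star b$. Since $\|M_\ell\star b\|\le C\ell^{-1/2}$,

$$\|\beta\|_1\lesssim C,\qquad\|\beta-b\|^2\lesssim C^2/\ell . \tag{3.5}$$

For even $m$, define the window

$$\chi_m=M_m^{\star(p+1)}\star\mathbf 1_{[-(2p+1)m,\,(2p+1)m]}.$$

It takes values in $[0,1]$, equals 1 on $[-pm,pm]$, and vanishes outside $J_m=[-5pm,5pm]\cap\mathbb Z$. The size of the $p$ *parity checks* at scale $m$ is

$$s_m(y)[n]=\max_{0\le j<p}\Big|\sum_k(k/m)^j\,\chi_m[k]\,y[n-k]\Big| .$$

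These checks measure $Y$ near the Nyquist frequency, where the mirror wavelet estimator discards the data. The next proposition shows that they are small on signals, and that they control the effect of any $p$ outliers. For a set $I$ of $p$ integers, let $D_I=\prod_{i<k\in I}(|k-i|/\ell)$. The proof is in Appendix C.

**Proposition 3.** *(i) If $\|b\|_1\le C$ and $10pm<N$, then $s_m(\Delta^pg)[n]\lesssim Cm^{-p}$ for all $n$.*

*(ii) Let $\Omega\subset J_\ell$, let $(a_k)_{k\in\Omega}$ be real numbers, and put $s=\max_{0\le j<p}|\sum_k a_k(k/\ell)^j|$. If $|\Omega|\le p$, then $|\sum_kK[k]a_k|\lesssim s$. Otherwise*

$$\Big|\sum_kK[k]\,a_k\Big|\lesssim s+|\Omega|\max_{I\subset\Omega,\ |I|=p}\Big(D_I\prod_{k\in I}|a_k|\Big)^{1/p}.$$

The estimator raises its threshold where the checks are large:

$$\hat b[n]=\ell^{p-1}\rho_{T[n]}\big(K\star y[n]\big),\qquad T=B_1\Big(s_\ell(y)+\frac A{\sqrt L}\,s_{\ell'}(y)\Big)+B_2A . \tag{3.6}$$

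Here $B_1$, and then $B_2$, are sufficiently large constants. Thresholds proportional to a local measurement of the noise are classical in radar detection [7].

Let $\hat\theta$ be obtained from $\hat b$ by Proposition 2. It depends on the noise law only through $\alpha$ and $B_0$. All filters are piecewise polynomial with a bounded number of pieces, so running sums compute $\hat\theta$ in $O(N)$ arithmetic operations.

### 3.2. *The minimax risk*

**Theorem 1.** *Consider the problem (3.1).*

*(i) Under (H2),*

$$r_n(\Theta_{tv})\ \sim\ \frac{C^2}L\,\max\big(h^{1/(2p+1)},\ \Lambda^{1/\kappa}\big), \tag{3.7}$$

*and the estimator $\hat\theta$ reaches this rate.*

*(ii) Under (H1) alone, $\hat\theta$ reaches the Gaussian rate (1.2) if $\Lambda\le1$, that is, if*

$$\alpha\ \ge\ \alpha^*=\frac{2(p+\gamma)}{p+1}.$$

The upper bounds are proved in Appendix D and the lower bound in Appendix E. Since $\alpha^*\le6-4/(p+1)$, six moments suffice for every $p$ in the whole range (3.1). For fixed $\gamma$ and $2<\alpha<\alpha^*$, part (i) shows that every estimator exceeds the Gaussian rate by a power of $N$.

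The parameters have a simple interpretation. Up to constants, $\Lambda$ is the expected number of blocks of length $L$ containing $p+1$ noise samples larger than $\sqrt L$. To imitate a signal concentrated on a length $L/x$, these samples must be closer, larger, and tuned to pass the parity checks. The three requirements cost factors $x^{-p}$, $x^{-\alpha p(p+1)}$ and $x^{-p(p+1)/2}$ in probability, whose product is $x^{-\kappa}$.

The risk bounds of Theorem 1 extend to $U$ composed with a convolution $v$, if $v$ and its convolution inverse have bounded $\mathbf l^1$ norms. Indeed, $\theta\mapsto v\star\theta$ changes the total variation and the loss by bounded factors, and the proofs only use $N\lesssim C^2$, $L\lesssim N$ and, in (ii), $\Lambda\lesssim1$. By Wiener's lemma, this covers every fixed finite kernel whose transfer function vanishes only at the Nyquist frequency, with constants depending on the kernel.

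### 3.3. *Diagonal estimation*

A single linear measurement cannot tell the $p+1$ spikes of a blurred spline from one outlier. Diagonal estimators therefore gain nothing from the code.

**Theorem 2.** *Consider the problem (3.1) under (H2). If $\alpha\le2\gamma$, then*

$$r_d(\Theta_{tv})\ \gtrsim\ \frac{C^2}L\,\big(NL^{-\alpha/2}\big)^{1/(\alpha p)} .$$

The proof is in Appendix F. Since $\Lambda\le NL^{-\alpha/2}$ and $\kappa>\alpha p$, the ratio $r_d/r_n$ grows at least like a power of $N$ whenever $\gamma$ is fixed and $\alpha<2\gamma$. For example, if $p=1$, $\alpha=3$ and $C^2=N\sigma^2$, then

$$r_n(\Theta_{tv})\sim C^2N^{-7/24},\qquad r_d(\Theta_{tv})\gtrsim C^2N^{-1/6},$$

whereas the Gaussian rate is $C^2(\log N/N)^{1/3}$.

## 4. Deconvolution of Images

For $N\times N$ images, Kalifa and Mallat use the set $\Theta_{dv}$ of images whose rows and columns all have total variation at most $C$. We take the separable blur with zeros of order one, which are the orders in their satellite experiment:

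$$U=\frac{I+S_1}2\cdot\frac{I+S_2}2,\qquad N^{1/2}\le C/\sigma\le N^2 . \tag{4.1}$$

Here $S_i$ is the shift in direction $i$. In this section and in Appendix G,

$$L=(C/\sigma)^{1/2},\qquad h=\log(\mathrm e+N/L),\qquad N=L^\gamma\ \text{ with }\ 1\le\gamma\le4 .$$

The Gaussian minimax rate [10, Theorem 5] is $NC^2h^{1/4}/L$.

Modulating by $(-1)^{n_1+n_2}$ gives $y=\Delta_1\Delta_2g+e$, with $g=\frac14(-1)^{n_1+n_2}\theta$. We must estimate $b_i=(I+S_i)g$ for $i=1,2$. Choose an even $\ell\sim Lh^{-1/4}$ with $10\ell<N$, put $A=C/\ell$, and use the filters of Section 3.1 with $p=1$.

There is now one parity check for each row and each column of the window:

$$s(y)[n]=\max_{i\in J_\ell}\ \max\Big(\Big|\sum_k\chi_\ell[k]\,y[n_1-k,n_2-i]\Big|,\ \Big|\sum_k\chi_\ell[k]\,y[n_1-i,n_2-k]\Big|\Big).$$

Define

$$\hat b_1[n]=\rho_{T[n]}\big((K\otimes G)\star y[n]\big),\qquad T=B_1\,s(y)+B_2A ,$$

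define $\hat b_2$ symmetrically, and apply Proposition 2. A few outliers can escape these checks only if they form a closed path along rows and columns. Such exact alignments are too rare to affect the rate.

**Theorem 3.** *Consider the problem (4.1), with any $\alpha>2$.*

*(i) Under (H1), the maximum risk of this estimator over $\Theta_{dv}$ is $\lesssim NC^2h^{1/4}/L$.*

*(ii) Under (H2), $r_n(\Theta_{dv})\sim NC^2h^{1/4}/L$.*

*(iii) Under (H2), if $\alpha\le\gamma+1$, then*

$$r_d(\Theta_{dv})\ \gtrsim\ \frac{NC^2}L\,\big(NL^{1-\alpha}\big)^{1/(\alpha+1)} .$$

The proof is in Appendix G. Higher orders in two dimensions, non-integer orders and noise of infinite variance are not treated here.

## A. Proof of Proposition 1

The ratio $f(\nu[n]-t)/f(\nu[n])$ has mean 1. It differs from 1 by $O(|t|)$ if $|t|\le1$, and it is at most $\mathrm e^{B_0|t|}$ for all $t$. Its second moment is therefore at most $\mathrm e^{Bt^2}$. By independence, the likelihood ratio $\mathcal L_w$ of $\nu+w$ with respect to $\nu$ satisfies

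$$\mathsf E\,\mathcal L_w^2\le\exp(B\|w\|^2). \tag{A.1}$$

Consider an estimator of finite maximum risk, and one of its coordinates $F(Y)=\langle\hat\theta,\phi_m\rangle$. In the diagonal case the basis is that of (2.1), and otherwise it is arbitrary. Let $a$ be uniform on $[-1,1]$. For each $\tau$ we construct a function $H_\tau$ of the noise on the support of $w_\tau$ such that, for every fixed vector $z$,

$$\mathsf E[a\,F(z+aw_\tau+\nu)]=\mathsf E[H_\tau F(z+\nu)],\qquad\mathsf EH_\tau=0,\qquad\mathsf EH_\tau^2\le\Gamma/3 . \tag{A.2}$$

For a general estimator, take $H_\tau=\mathsf E_a[a\,\mathcal L_{aw_\tau}]$ and use Cauchy–Schwarz and (A.1).

For a diagonal estimator, let $k$ maximize $|v_m[k]|$ on the support of $w_\tau$. Then $\langle w_\tau,v_m\rangle=\lambda v_m[k]$ for some $|\lambda|\le\|w_\tau\|_1$. Adding $aw_\tau$ to the data thus has the same effect on $F$ as adding $a\lambda$ to $\nu[k]$. Take

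$$H_\tau=\frac{\mathsf E_a[a\,f(\nu[k]-a\lambda)]}{f(\nu[k])},\qquad\text{and put}\qquad\psi(t)=\frac{\mathsf E_af(t-a\lambda)}{f(t)}.$$

Since $|H_\tau|\le\psi(\nu[k])$ and $\mathsf E\psi(\nu[k])=1$, we have $\mathsf EH_\tau^2\le\sup\psi$. If $|t|\ge2|\lambda|$, then $\psi(t)\lesssim1$. Otherwise its numerator is $\lesssim(1+|\lambda|)^{-1}$ and its denominator is $\gtrsim(1+|\lambda|)^{-1-\alpha}$. This proves (A.2).

Now draw $\theta=\sum_{\tau\in\omega}a_\tau\theta_\tau$ with independent uniform $a_\tau$. Put $c_\tau=\langle\theta_\tau,\phi_m\rangle$ and $\partial\omega=\{\tau\notin\omega:\omega\cup\{\tau\}\in\mathcal A\}$, and define

$$X=\sum_{\tau\in\omega}a_\tau c_\tau,\qquad\zeta=X-q\sum_{\tau\in\partial\omega}c_\tau H_\tau .$$

The map $\omega\mapsto\omega\cup\{\tau\}$ is a bijection from $\{\omega:\tau\in\partial\omega\}$ onto $\{\omega:\tau\in\omega\}$, and it multiplies probabilities by $q$. Together with (A.2), this gives

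$$\mathsf E[\zeta F(Y)]=0,\qquad\mathsf P(\tau\in\omega)=q\,\mathsf P(\tau\in\partial\omega). \tag{A.3}$$

Given $\omega$, all the $a_\tau$ and $H_\tau$ are independent and centered. Hence $\mathsf E[\zeta X]=\mathsf EX^2$ and $\mathsf E\zeta^2\le(1+q\Gamma)\,\mathsf EX^2$. Cauchy–Schwarz applied to $\mathsf E[\zeta(X-F)]$ yields

$$\mathsf E(X-F)^2\ge\frac{\mathsf EX^2}{1+q\Gamma}.$$

Summing over $m$ finishes the proof. ∎

## B. Proof of Proposition 2

Let $n+j$, for $0\le j\le4$, be five consecutive points of a row. Each difference $U\theta[n+j]-\theta[n]$ is a fixed finite combination of first differences of $\theta$ near $n$. Subtract its estimate from $Y[n+j]$, and let $W[n]$ be the median of the five results. The median is 1-Lipschitz for the sup norm, so

$$W=\theta+\xi+\epsilon,\qquad\xi[n]=\operatorname{med}(\nu[n],\dots,\nu[n+4]),\qquad\mathsf E\|\epsilon\|^2\lesssim R .$$

The process $\xi$ is stationary with a finite range of dependence. Since $\mathsf P(|\xi[n]|>t)\lesssim t^{-3\alpha}$, it has a bounded sixth moment.

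Denoting global averages by bars, add to $W$ the constant $\bar Y-\bar W=\bar\nu-\bar\xi-\bar\epsilon$. The decomposition then holds with $\xi$ replaced by $\xi-\mathsf E\xi$, and with $\mathsf E\|\epsilon\|^2\lesssim R+1$.

Expand each row in the Haar basis. The $N2^{-j}$ coefficients of $\theta$ for wavelets of length $2^j$ have $\mathbf l^1$ norm at most $2^{j/2}C$. Each coefficient $z$ of $\xi-\mathsf E\xi$ satisfies $\mathsf Ez^6\lesssim1$, by Rosenthal's inequality on the five residue classes modulo 5.

Define the real number $j_0$ by $2^{j_0}=(N/C)^{2/3}$. Soft threshold the coefficients with $j\le j_0$ at $T_j=2^{(j_0-j)/3}$, and keep the others. This map is non-expansive, so $\epsilon$ contributes $O(R+1)$ to the risk. By (2.2), the remaining risk in each row is

$$\lesssim\sum_{j\le j_0}\big(C\,2^{j/2}T_j+N2^{-j}T_j^{-4}\big)+\sum_{j>j_0}N2^{-j}+1\ \lesssim\ N^{1/3}C^{2/3}.$$

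There are $N^{d-1}$ rows. ∎

## C. Proof of Proposition 3

(i) Let $\varphi[k]=(k/m)^j\chi_m[k]$ with $j<p$, and let $\psi=\Delta^p\varphi$. We have $\|\Delta^i\chi_m\|_\infty\le(2/m)^i$ for $i\le p+1$, so Leibniz's rule gives $\|\Delta\psi\|_1\lesssim m^{-p}$.

Because $m$ is even, the $z$-transform of $\chi_m$ vanishes to order $p+1$ at $-1$. Those of $\varphi$ and $\psi$ therefore vanish there too. Hence $\psi=(I+S)\psi_1$, where

$$\psi_1[k]=\sum_{i\le k}(-1)^{k-i}\psi[i]$$

is supported in an interval of length $O(m)$. Grouping the terms in pairs gives $\|\psi_1\|_\infty\le\|\Delta\psi\|_1$. The result follows from $\varphi\star\Delta^pg=\psi_1\star b$.

(ii) For $j<p$,

$$\Delta^jK=\ell^{1-p}(I+S)(\delta-M_\ell)^{\star j}\star G^{\star(p-j)}.$$

Since $\|G\|_\infty\le1$ and $\|G\|_1\le\ell$, this gives $\|\Delta^jK\|_\infty\lesssim\ell^{-j}$.

Regard $K$ as a function of $k/\ell$. A divided difference at distinct grid points is a convex combination of divided differences at consecutive points. All divided differences of order less than $p$ are therefore bounded. Newton's formula shows that the polynomial $P$ of degree less than $r$ interpolating $K$ at $r\le p$ points $k_1,\dots,k_r$ of $J_\ell$ has bounded coefficients. Thus

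$$\Big|\sum_ka_kP(k/\ell)\Big|\lesssim s .$$

This settles the case $|\Omega|\le p$. For $0\le r<p$, with $P=0$ when $r=0$, Newton's formula also gives

$$|K[k]-P(k/\ell)|\lesssim\prod_{i\le r}\frac{|k-k_i|}\ell . \tag{C.1}$$

If $|\Omega|>p$, choose distinct points $k_1,\dots,k_p\in\Omega$ successively, so that $k_{r+1}$ maximizes $|a_k|\prod_{i\le r}(|k-k_i|/\ell)$. The product of these $p$ maxima is $D_I\prod_{k\in I}|a_k|$, where $I=\{k_1,\dots,k_p\}$. For some $r<p$, the corresponding maximum is at most the $p$-th root of this product. For this $r$, multiply (C.1) by $|a_k|$ and sum over $k\in\Omega$. ∎

## D. Proof of the Upper Bounds in Theorem 1

We begin with two estimates that also serve for images. The first is a truncation bound of Fuk–Nagaev type.

**Lemma 1.** *Let $(e_k)_{k\in J}$ be independent centered variables satisfying the tail bound (H1). Suppose that $A\gtrsim N^\varepsilon$ for a fixed $\varepsilon>0$.*

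*(i) Let $|c_k|\lesssim1$, $1\le H\lesssim\log N$ and $|J|H\lesssim A^2$. For a sufficiently large constant $B$, the sum $X=\sum_kc_ke_k\mathbf 1_{|e_k|\le A}$ satisfies*

$$\mathsf E(|X|-BA)_+^2\lesssim A^2\mathrm e^{-H}.$$

*(ii) Let $\Omega=\{k\in J:|e_k|>A\}$ and $V=A^{-1}\sum_{k\in\Omega}|e_k|$, and suppose that $\mu=|J|A^{-\alpha}\lesssim1$. For fixed $r\ge1$ and $I\subset J$ with $|I|=r$,*

$$\mathsf E[V^2;\,I\subset\Omega]\lesssim A^{-\alpha r},\qquad\mathsf E[V^2;\,|\Omega|\ge r]\lesssim\mu^r .$$

*Proof.* (i) We may assume $|c_k|\le1$. Let $X_k$ be the summands and $\lambda=cH/A$, with $c$ a small constant. Then $|\mathsf EX_k|\lesssim1/A$. Splitting at $|X_k|=1/\lambda$ gives

$$\mathsf E\big[X_k^2\,\mathrm e^{\lambda|X_k|}\big]\lesssim1+\mathrm e^{cH}\lambda^{\alpha-2}\lesssim1,$$

because $\mathrm e^{cH}\le N^{O(c)}$ and $\lambda\lesssim N^{-\varepsilon}\log N$. From $\mathrm e^t\le1+t+t^2\mathrm e^{|t|}$ we get

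$$\log\mathsf E\,\mathrm e^{\pm\lambda X}\lesssim|J|(\lambda/A+\lambda^2)\lesssim H .$$

Thus $\mathsf P(|X|>tA)\le2\exp(-H(ct-O(1)))$. Integrate over $t\ge B$.

(ii) Write $V=\sum_kV_k$ with $V_k=A^{-1}|e_k|\mathbf 1_{|e_k|>A}$. Each of $\mathsf P(V_k>0)$, $\mathsf EV_k$ and $\mathsf EV_k^2$ is $\lesssim A^{-\alpha}$. Hence any partial sum of the $V_k$ has second moment $\lesssim\mu+\mu^2\lesssim\mu$. Splitting $V$ into its sums over $I$ and $J\setminus I$, and using independence, gives the first bound. The second follows by summing over $I$. ∎

Proposition 3(i) gives $s_\ell(\Delta^pg)\lesssim A$ and $s_{\ell'}(\Delta^pg)\lesssim\sqrt L$. Since $\mathsf Es_m(e)[n]\lesssim\sqrt m$, it follows that $\mathsf ET[n]\lesssim A$. We shall prove that

$$\mathsf E\big(|K\star e[n]|-T[n]\big)_+^2\lesssim A^2\ell/N . \tag{D.1}$$

Then (2.2) and (3.5) give

$$\mathsf E\|\hat b-b\|^2\lesssim C^2/\ell+\ell^{p-1}CA+\ell^{2p-1}A^2\sim C^2x/L .$$

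Proposition 2 adds $N^{1/3}C^{2/3}\lesssim C^{4/3}\le C^2/L$, which proves both upper bounds.

**Removal of the small samples.** Fix $n$, write $e_k=e[n-k]$, and put

$$Q=1+L^{-1/2}s_{\ell'}(e)[n].$$

By Proposition 3(i),

$$T[n]\ge B_1\big(s_\ell(e)[n]+AQ\big)+B_3A,\qquad B_3=B_2-O(B_1).$$

Split $e=e'+e''$, where $e''$ contains the outliers. Let $Z',Z''$ be the values at $n$ of $K\star e'$ and $K\star e''$, and let $s',s''$ be those of $s_\ell(e')$ and $s_\ell(e'')$. Then

$$|K\star e[n]|-T[n]\le\big(|Z'|+B_1s'-B_3A\big)+\big(|Z''|-B_1s''-B_1AQ\big). \tag{D.2}$$

We have $A^2/\ell\sim x^{2p+1}\gtrsim\log(N/\ell)$ and $A\gtrsim N^{1/(4p+2)}$. Lemma 1(i) therefore applies with $J=J_\ell$ and $H=\log(N/\ell)$. If $B_3$ is large, the positive part of the first term of (D.2) has second moment $\lesssim A^2\ell/N$.

Let $\mathcal F$ be the event that the second term is positive. Use the notation of Lemma 1(ii) with $J=J_\ell$. Since $|Z''|\lesssim AV$, it remains to prove

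$$\mathsf E[V^2;\mathcal F]\lesssim\ell/N. \tag{D.3}$$

From (3.2) and (3.4),

$$\mu\lesssim L^{1-\alpha/2},\qquad\mu^{p+1}\sim\frac\ell N\,\Lambda\,x^{-p-\alpha p(p+1)} . \tag{D.4}$$

**Part (ii).** Apply Proposition 3(ii) to $a_k=\chi_\ell[k]e_k$ for $k\in\Omega$, noting that $\chi_\ell=1$ on the support of $K$. If $B_1$ is large, $\mathcal F$ implies $|\Omega|\ge p+1$. When $\Lambda\le1$, (D.3) follows from Lemma 1(ii) and (D.4).

**Part (i).** Fix a constant $r_0$ such that $\mu^{r_0}\lesssim1/N$. The event $|\Omega|\ge r_0$ contributes $O(1/N)$ to (D.3).

Take $B_1$ large compared with $r_0$. On $\mathcal F\cap\{|\Omega|<r_0\}$, Proposition 3(ii) gives a set $I$ of $p$ indices for which $\Omega\setminus I\ne\emptyset$ and the following event occurs:

$$\mathcal E_I=\Big\{I\subset\Omega,\quad D_I\prod_{k\in I}|e_k|\ge(AQ)^p\Big\}.$$

Fix $I$, put $V_I=\sum_{k\in I}V_k$, and condition on all noise samples outside $I$. On $\mathcal E_I$ we have $V_I\gtrsim Q$, because $D_I\lesssim1$. By (H2), on this event the product of $V_I^2$ and the density of $(e_k)_{k\in I}$ is

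$$\lesssim V_I^2\prod_{k\in I}|e_k|^{-1-\alpha}\ \lesssim\ \frac{A^{-\alpha p}\,V_I^{2-\alpha}}{\prod_{k\in I}|e_k|}\ \lesssim\ A^{-\alpha p-p}\,D_I\;Q^{-p-(\alpha-2)} . \tag{D.5}$$

Let $z\in\mathbb R^p$ be the vector of the $p$ sums defining $s_{\ell'}(e)[n]$, so that $Q=1+\|z\|_\infty/\sqrt L$. Since $\chi_{\ell'}=1$ on $J_\ell$, the map $(e_k)_{k\in I}\mapsto z$ is affine with Vandermonde Jacobian $D_I(\ell/\ell')^{p(p-1)/2}$. As $\alpha>2$,

$$\int_{\mathbb R^p}Q^{-p-(\alpha-2)}\,dz\lesssim L^{p/2}.$$

When (D.5) is integrated, the factor $D_I$ cancels against the Jacobian. The conditional expectation of $V_I^2\mathbf 1_{\mathcal E_I}$ is thus

$$\lesssim A^{-\alpha p}\,(\sqrt L/A)^p\,x^{p(p-1)/2}\ \sim\ A^{-\alpha p}\,x^{-p(p+1)/2}.$$

If $I\subsetneq\Omega$, both $V_I$ and $V-V_I$ are at least 1, so $V\le2V_I(V-V_I)$. The variable $V-V_I$ depends only on samples outside $I$, and its second moment is $\lesssim\mu$. Summing over $I$ and using (D.4), we obtain

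$$\mathsf E[V^2;\,\mathcal F,\ |\Omega|<r_0]\lesssim\mu^{p+1}x^{-p(p+1)/2}\sim\frac\ell N\,\Lambda\,x^{-\kappa}\le\frac\ell N .$$

This proves (D.3). ∎

## E. Proof of the Lower Bound in Theorem 1

Signals are specified through $g$ in (3.3). We have $\|\theta\|=2^p\|g\|$ and $|U\theta[n]|=|\Delta^pg[n]|$. Moreover, $\theta\in\Theta_{tv}$ if $\|g\|_1\le2^{-p-1}C$.

**The logarithmic term.** Choose an integer $\ell\sim Lh^{-1/(2p+1)}$ with $(p+1)\ell\le N$. Let $g=cC\,M_\ell^{\star(p+1)}$ for a small constant $c$. Then

$$\|g\|_1=cC,\qquad\|g\|^2\gtrsim c^2C^2/\ell,\qquad\|\Delta^pg\|^2\lesssim c^2C^2\ell^{-2p-1}\sim c^2h .$$

There are $n_0\sim N/\ell$ translates whose blurs have disjoint supports. Apply Proposition 1 with $q=1/n_0$, taking for $\mathcal A$ the sets of at most one index. Then $\mathsf E|\omega|=1/2$, and $\Gamma\le\mathrm e^h\lesssim n_0$ if $c$ is small. Hence

$$r_n(\Theta_{tv})\gtrsim C^2h^{1/(2p+1)}/L .$$

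It remains to prove $r_n(\Theta_{tv})\gtrsim C^2\Lambda^{1/\kappa}/L$. We may suppose that $\Lambda$ exceeds a large constant.

**A random signal whose blur looks like outliers.** Choose integers $\ell'\sim L$ and $\ell\sim L\Lambda^{-1/\kappa}$ with $\ell'\le N$. For the rest of this appendix put

$$x=\ell'/\ell\sim\Lambda^{1/\kappa},\qquad A=\eta\sqrt{\ell'}\,x^p,$$

where $\eta$ is a small constant. Implicit constants below do not depend on $\eta$.

For $0\le i\le p$, draw independently an integer $t_i$ uniform in $[2i\ell,(2i+1)\ell)$ and a real number $u_i$ uniform in $[1,2]$. Define $a_0,\dots,a_p$ by

$$\sum_{i=0}^pa_i\,(t_i/\ell)^j=A\,u_j\,x^{j-p},\qquad0\le j\le p. \tag{E.1}$$

The points $t_i/\ell$ are 1-separated in $[0,2p+1]$, so this Vandermonde matrix and its inverse are bounded. The last column of the inverse has entries $\prod_{k\ne i}(t_i/\ell-t_k/\ell)^{-1}$, of modulus $\sim1$. Since $x$ is large, there is a constant $c_1>0$ such that

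$$c_1A\le|a_i|\lesssim A . \tag{E.2}$$

Given the $t_i$, the vector $(a_i)$ has a density that is

$$\lesssim A^{-p-1}x^{p(p+1)/2}. \tag{E.3}$$

At the long scale, (E.1) reads

$$\sum_ia_i(t_i/\ell')^j=\eta\,u_j\sqrt{\ell'}. \tag{E.4}$$

Let $\pi$ be the polynomial of degree less than $p$, restricted to $[0,\ell')$, that has these same moments for $j<p$. The normalized Gram matrix of the monomials $(k/\ell')^j$ converges to the Hilbert matrix, which is invertible. Hence $\|\pi\|_\infty\lesssim\eta L^{-1/2}$ and $\|\pi\|\lesssim\eta$. Put

$$w[n]=\sum_ia_i\,\delta[n-t_i]-\pi[n],\qquad g[n]=\sum_{k\le n}\binom{n-k+p-1}{p-1}w[k].$$

Then $\Delta^pg=w$. Since $w$ has $p$ vanishing moments, $g$ is supported in $[0,\ell')$.

**Its variation and energy.** The contribution of $\pi$ to $g[n]$ on $[0,\ell')$ is $O(\eta L^{p-1/2})$. For $n\ge(2p+1)\ell$, the spikes contribute the same order. This follows from (E.4), because the binomial coefficient is a polynomial in $k/\ell'$ of degree $p-1$ with coefficients $O(L^{p-1})$. For each of the $O(\ell)$ smaller values of $n$, the spikes contribute $O(A\ell^{p-1})$. Therefore

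$$\|g\|_1\lesssim\eta L^{p+1/2}+A\ell^p\sim\eta C,$$

and $\theta\in\Theta_{tv}$ for small $\eta$.

Let $\varphi$ be a fixed smooth function of compact support, equal to $t^p$ on $[0,2p+1]$. For large $x$, (E.1) gives

$$\sum_kw[k]\,\varphi(k/\ell)=Au_p+O(Ax^{-p-1})\ge A/2 .$$

Summation by parts bounds the left side by $O(\ell^{1/2-p}\|g\|)$. Hence

$$\|g\|^2\gtrsim A^2\ell^{2p-1}\sim\eta^2C^2/\ell . \tag{E.5}$$

**It cannot be detected.** Take $n_0\sim N/\ell$ disjoint blocks of length $(2p+1)\ell$. Translate $g$ periodically so that its spikes fall in a uniformly chosen block. Let $\mathsf P_1$ be the resulting law of $y$, and $\mathsf P_0$ the law of $e$. We modify $\mathsf P_1$ in two steps.

First, remove $\pi$ from $w$. By (A.1), this changes the law by $O(\eta)$ in total variation.

Second, condition the noise in the chosen block on $\max|e[n]|<c_1A/2$. This changes the law by $O(\ell A^{-\alpha})=O(\eta^{-\alpha}L^{1-\alpha/2})$, which tends to zero as $N$ increases.

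Let $\mathcal L_j$ be the density with respect to $\mathsf P_0$ of the modified law, given that block $j$ is chosen. It depends only on the samples of this block. By (E.2), the spike positions are exactly the points of the block where $|y|>c_1A/2$. Thus at most one of the $\ell^{p+1}$ equally likely choices of positions contributes to $\mathcal L_j(y)$.

The joint density of $y$ at these positions still satisfies (E.3), because adding independent noise does not increase the supremum of a density. At these positions $|y|\lesssim A$, so each noise density is $\gtrsim A^{-1-\alpha}$. The conditioning event has probability at least $1/2$. Hence

$$\mathcal L_j\lesssim\ell^{-p-1}A^{\alpha(p+1)}x^{p(p+1)/2}.$$

Under $\mathsf P_0$, the $\mathcal L_j$ are independent with mean 1. The variance of their average is therefore

$$\lesssim\frac\ell N\,\ell^{-p-1}A^{\alpha(p+1)}x^{p(p+1)/2}\ \sim\ \eta^{\alpha(p+1)}\,\frac{x^\kappa}\Lambda\ \sim\ \eta^{\alpha(p+1)}.$$

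For $\eta$ small and $N$ large, the total variation distance between $\mathsf P_1$ and $\mathsf P_0$ is at most $1/2$.

Test these two hypotheses by comparing $\|\hat\theta\|$ with half the smallest possible norm of the random signal. This test errs with probability at least $1/4$ under one of them. By (E.5),

$$r_n(\Theta_{tv})\gtrsim\eta^2C^2/\ell\sim\eta^2C^2\Lambda^{1/\kappa}/L ,$$

which finishes the proof. ∎

## F. Proof of Theorem 2

Since $C\ge N^{1/2}$ and $2<\alpha\le2\gamma$, we have $1\le(CN^{-1/\alpha})^{1/p}\le L$. Choose an integer $\ell\sim(CN^{-1/\alpha})^{1/p}$ with $(p+1)\ell\le N$, and let $g=2^{-p-1}C\,M_\ell^{\star p}$. The corresponding $\theta$ belongs to $\Theta_{tv}$, and $\|\theta\|^2\gtrsim C^2/\ell$. Moreover,

$$\Delta^pg=2^{-p-1}C\ell^{-p}(I-S^\ell)^p\delta$$

is supported on $\{0,\ell,\dots,p\ell\}$ and has $\mathbf l^1$ norm $\sim N^{1/\alpha}$.

Translate $g$ by $(p+1)\ell i+j$, where $0\le j<\ell$ and $0\le i<\lfloor N/((p+1)\ell)\rfloor$. This gives $n_0\sim N$ signals whose blurs have disjoint supports. Apply Proposition 1 with $q=1/n_0$ and sets of at most one index. Since $\Gamma\lesssim N$,

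$$r_d(\Theta_{tv})\gtrsim\frac{C^2}\ell\sim\frac{C^2}L\big(NL^{-\alpha/2}\big)^{1/(\alpha p)}. \qquad ∎$$

## G. Proof of Theorem 3

**Upper bound.** The noiseless part of $(K\otimes G)\star y$ is

$$\beta=\big((\delta-M_\ell)\otimes(\delta-M_\ell)\big)\star b_1,$$

so $\|\beta\|_1\lesssim NC$. Averaging $b_1$ by $M_\ell$ in direction 1 gives a squared norm at most $NC^2/\ell$. For direction 2, use that $\ell$ is even to write $M_\ell=(I+S)M'$ with $\|M'\|\le\ell^{-1/2}$, and use $(I+S_2)b_1=(I+S_1)b_2$. This gives the same bound up to a constant. Hence $\|\beta-b_1\|^2\lesssim NC^2/\ell$.

Proposition 3(i), applied to two adjacent lines, gives $s(\Delta_1\Delta_2g)\lesssim A$. The variable $s(e)[n]$ is the maximum modulus of $O(\ell)$ centered sums of variance $O(\ell)$. Thus $\mathsf Es(e)[n]\lesssim\ell\lesssim A$, and $\mathsf ET[n]\lesssim A$.

Let $Z=(K\otimes G)\star e[n]$. It suffices to show

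$$\mathsf E(|Z|-T[n])_+^2\lesssim A^2\ell/N . \tag{G.1}$$

Indeed, (2.2) then gives

$$\mathsf E\|\hat b_1-b_1\|^2\lesssim NC^2/\ell+NCA+NA^2\ell\sim NC^2h^{1/4}/L,$$

and likewise for $b_2$. Proposition 2 adds $N^{4/3}C^{2/3}\le NC^{4/3}\le NC^2/L$.

Split the noise at level $A$, as in (D.2):

$$|Z|-T[n]\le\big(|Z'|+B_1s'-B_3A\big)+\big(|Z''|-B_1s''\big).$$

Since $A^2/\ell^2\sim h\gtrsim\log(N/\ell)$, Lemma 1(i) applies to $Z'$ with $H=\log(N/\ell)$. It also applies to each of the $O(\ell)$ sums in $s'$, with $H=\log N$. The first term therefore contributes $O(A^2\ell/N)$ to (G.1).

For the second term, use Lemma 1(ii) with $J=J_\ell^2$. This term is $\lesssim AV$, and $\mu\lesssim L^{2-\alpha}$. For a suitable constant $r_0$, the event $|\Omega|\ge r_0$ therefore contributes $O(A^2/N)$.

Suppose that $|\Omega|<r_0$. Regard $\Omega$ as the edge set of a bipartite graph whose vertices are the rows and columns of the window. Give the edge $k=(k_1,k_2)$ the weight $a_k=\chi_\ell[k_1]\chi_\ell[k_2]\,e[n-k]$. The sum of the weights at any vertex has modulus at most $s''$.

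If the graph is a forest, removing leaves one at a time shows that every $|a_k|$ is $\lesssim s''$. Then

$$|Z''|=\Big|\sum_kK[k_1]G[k_2]a_k\Big|\le B_1s''$$

for large $B_1$, and the second term is not positive.

Otherwise the graph contains a cycle of length $2r$, with $2\le r<r_0$. There are $O(\ell^{2r})$ possible cycles of that length. By Lemma 1(ii), their total contribution to (G.1) is

$$\lesssim A^2\sum_{2\le r<r_0}(\ell A^{-\alpha})^{2r}\lesssim A^2L^{-4}\le A^2/N,$$

because $\ell\lesssim L\lesssim A$ and $\alpha>2$. This proves (G.1) and part (i).

**Lower bounds.** Take an $n_0\times n_0$ array of disjoint cells of side $2\ell$, where $n_0=\lfloor N/(2\ell)\rfloor\ge1$. Each cell will contain $k_0$ patterns. As in [10], admit at most one pattern in each row of cells and in each column of cells.

In Proposition 1 take $q=1/(k_0n_0)$. Since $|\partial\omega|=k_0(n_0-|\omega|)^2$, (A.3) and Jensen's inequality give

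$$\mathsf E|\omega|\ge(n_0-\mathsf E|\omega|)^2/n_0,$$

so $\mathsf E|\omega|\ge n_0/4$.

Both families of patterns $g$ below have row and column $\mathbf l^1$ norms at most $cC$, for a small constant $c$. Admissible sums therefore correspond to images in $\Theta_{dv}$. Both also satisfy $\|g\|^2\gtrsim c^2C^2$. Proposition 1 then gives a risk $\gtrsim NC^2/\ell$, provided that $\Gamma\lesssim k_0n_0$.

For part (ii), take $\ell\sim Lh^{-1/4}$ and the single pattern

$$g=cC\ell\;M_\ell^{\star2}\otimes M_\ell^{\star2}$$

in each cell. Its blur is supported in the cell and has squared norm $\lesssim c^2C^2\ell^{-4}\sim c^2h$. For small $c$, we have $\Gamma\le\mathrm e^h\lesssim n_0$. Together with (i), this proves (ii).

For part (iii), take $\ell\sim C(NC)^{-1/(\alpha+1)}$. This quantity lies between 1 and $L$, because $C^\alpha\ge N$ and $\alpha\le\gamma+1$. In each cell, use the $k_0=\ell^2$ translates of

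$$g=cC\ell^{-1}\,\mathbf 1_{[0,\ell)^2}$$

by vectors of $[0,\ell)^2$. Their blurs have disjoint supports, and each consists of four spikes of modulus $cC/\ell$. Hence

$$\Gamma\lesssim(C/\ell)^\alpha\sim N\ell\sim k_0n_0 .$$

Since $L/\ell\sim(NL^{1-\alpha})^{1/(\alpha+1)}$, this proves (iii). ∎
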